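\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\Eval}{\mathsf{Eval}}

\title{\textbf{Reward-Free Exploration Is No Harder Than Verification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

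\begin{abstract}
Reward-free exploration asks an agent to collect one dataset from which many tasks can be solved. It is known to be tractable under a variety of structural assumptions. We identify one property that is necessary and sufficient in \emph{every} class of environments: the ability to \emph{audit} a list of predictions, that is, to decide whether any of them is wrong, using far fewer episodes than there are predictions.

We give a black-box reduction that turns an $n$-episode auditor into an explorer that evaluates $M$ policy--reward pairs with $\tO(nH\log^2 M/\epsilon^2)$ episodes. The bound does not depend on the number of states, or on the size of any model or function class. Two reductions to reinforcement learning with ordinary known rewards follow, each with the optimal exponent. In any class of MDPs, if $n$ episodes suffice to find and solve the best task on a menu, then $\tO(n^2H\log^2M)$ episodes suffice to solve all of $M$ tasks, and the square is necessary. In any class of deterministic MDPs, if $n$ episodes suffice for each single reward, then $\tO(nH^3)$ episodes recover the dynamics exactly. For stochastic MDPs, the gap between one reward and many can be exponential.
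\end{abstract}

\section{Introduction}

An agent that learns by interacting with an unknown environment is rarely needed for one purpose only. Rewards get revised, constraints get added, and candidate policies have to be compared. Interaction is expensive, so one would like to explore once and answer all of these questions from the same data.

Jin, Krishnamurthy, Simchowitz and Yu~\cite{jin} formalized this goal as \emph{reward-free exploration}. For tabular Markov decision processes (MDPs) with $S$ states and $A$ actions, they showed that serving all rewards takes on the order of $S^2A$ episodes, against $SA$ for one reward. They asked what happens when the rewards come from a smaller list fixed in advance, and what should replace their coverage condition when the states are too many to visit.

Progress on the second question has come from assuming structure, such as linear dynamics, low rank, or a small function class, and designing an exploration rule to exploit it. These results give sufficient conditions. They leave open whether reward-free exploration needs such structure, or whether some more basic ability accounts for all of them. We therefore ask:

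\begin{center}
\textbf{What must an agent be able to do in order to explore for many tasks at once?}
\end{center}

Our answer is that it must be able to \emph{check}. Suppose a simulator makes $m$ predictions of the form ``policy $\pi$ earns $v$ under reward $r$.'' An auditor interacts with the real environment and outputs one bit, saying whether some prediction is wrong. It need not say which one, and it need not correct it. An agent that can estimate all the values can clearly audit them. We prove the converse.

\paragraph{Our Contributions.}
Our main result (Theorem~\ref{thm:main}) is a black-box reduction from exploration to auditing. It applies as soon as some $m$ predictions can always be audited with $m/(200H\log A)$ episodes, where $H$ is the horizon. It makes no structural assumption on the environment. It has three consequences.
\begin{itemize}
\item \emph{Learning values costs the same as checking them.} For every class of environments and every family of policy--reward pairs, the two sample complexities agree up to a factor $H/\epsilon^2$, logarithms, and a constant in the accuracy (Corollary~\ref{cor:eval}).
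\item \emph{Solving all tasks costs the square of solving the best one.} In the \emph{menu problem} the agent sees several known rewards and only has to do well on the most profitable one. In every class of MDPs, an $n$-episode menu learner yields an explorer with roughly $n^2$ episodes (Theorem~\ref{thm:menu}). No smaller exponent is possible (Theorem~\ref{thm:square}).
\item \emph{With deterministic dynamics, one task is as hard as all of them.} In every class of deterministic MDPs, a single-reward learner yields exact identification of the dynamics, with overhead $\tO(H^3)$ (Theorem~\ref{thm:det}). With stochastic dynamics the gap can be exponential (Theorem~\ref{thm:exp}), so the menu cannot be dropped in general.
\end{itemize}
These are statements about sample complexity. Our planner is not computationally efficient, and our general bounds do not improve the sharp rates known for tabular MDPs.

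\paragraph{Technical Novelty.}
An auditor seems useless for learning, since it only confirms answers that we already have. We solve $m$ random tasks directly, and then run the auditor on these answers, although we already believe them. Its actions carry only $nH\log A\ll m$ nats, so they cannot depend on most entries of its list. Hence the recorded episodes also serve as an audit of a list in which one entry is replaced by a correct answer to a \emph{new} task. They cannot serve as a successful audit of a list containing a wrong answer, because the auditor is sound. The likelihood ratio that separates the two cases can be computed offline, since the unknown transition probabilities cancel. A few recorded audits thus let us test every candidate answer to every task with no further interaction.

\paragraph{Related work.}
In tabular MDPs, the rates of~\cite{jin} were sharpened in~\cite{kaufmann,menard,ridel}. A list of $M$ fixed rewards is known to cost only a factor logarithmic in $M$ more than one reward~\cite{zhang,li,ridel,chenzhang}. Beyond the tabular case, there are algorithms for linear MDPs~\cite{wang}, where the reward-free and reward-aware problems have the same dependence on the dimension~\cite{wagenmaker}, for low-rank MDPs~\cite{flambe}, and for Bellman-complete classes of low Bellman-Eluder dimension~\cite{rfolive}. Testing the value of a single policy in a tabular MDP is studied in~\cite{ariu}.

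The closest general result is the reward-free decision-estimation coefficient of Chen, Mei and Bai~\cite{cmb}, which builds on~\cite{dec}. It gives upper and lower bounds for any model class $\cP$, but the upper bound has an extra factor $\log|\cP|$, or a log-covering number. This factor can be exponential in the description length of a state. It is already of order $S$ for the one-state instances of~\cite{jin}. The same factor appears in the classical reduction from exact learning to teaching~\cite{hegedus}. Our main theorem has no such factor.

Several ideas in our proof come from other areas. The outer loop, which solves a random sample, infers half of the remaining answers and repeats, follows the inference-dimension argument of Kane, Lovett, Moran and Zhang~\cite{klmz}. Predictors that may abstain go back to~\cite{rivest}. That a short transcript is insensitive to most input coordinates is a basic tool in communication complexity~\cite{mnsw,bjks}, and a related use of random subsets appears in~\cite{sz}. Simulating a protocol by rejection sampling, with the option to abort, is the idea behind the zero-communication protocols of~\cite{kerenidis}. Our contribution is to combine these into an inference rule for a randomized, interactive auditor, and to derive the equivalences and matching lower bounds above.

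\section{Preliminaries}\label{sec:prelim}

An episode is a sequence $s_1,a_1,\dots,s_H,a_H$. States lie in a finite set $\cS$ of size $S\ge2$, which may be exponentially large. At each step at most $A$ actions are available, where $A\ge2$. An \emph{environment} $P$ specifies the law of $s_1$, and the law of $s_{h+1}$ given the episode so far. It is an MDP if the latter depends only on $(h,s_h,a_h)$. A \emph{class} $\cP$ is an arbitrary set of environments. All guarantees are required to hold for every $P\in\cP$.

A reward is a sequence of functions $r_h(s,a)\in[0,1]$. We normalize values to lie in $[0,1]$:
\[
V(\pi;r)=\E_{P,\pi}\Big[\frac1H\sum_{h=1}^Hr_h(s_h,a_h)\Big],\qquad V^\star(r)=\max_\pi V(\pi;r).
\]
A policy is $\epsilon$-optimal if $V(\pi;r)\ge V^\star(r)-\epsilon$. Algorithms may be randomized, observe only states, and have a fixed budget of at least one episode. Logarithms are natural, $\epsilon,p\in(0,1)$, and $\tO$ hides logarithmic factors other than those in $M$.

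\paragraph{Tasks and claims.}
A \emph{task} is a question about the environment, and a \emph{claim} is a task together with a proposed answer. In each environment, a claim is \emph{accurate}, \emph{wrong}, or neither. The third option leaves a margin for statistical error. Our two main examples are the following.
\begin{itemize}
\item \emph{Evaluation.} The task is a pair $(\pi,r)$ and the answer is $v\in[0,1]$. The claim is accurate if $|V(\pi;r)-v|\le\epsilon/4$, and wrong if $|V(\pi;r)-v|>\epsilon$.
\item \emph{Planning.} The task is a reward $r$, and the answer is a deterministic Markov policy $\pi$ with a number $v\in[0,1]$. Let $g=\max\{V^\star(r)-v,\ v-V(\pi;r)\}$. The claim is accurate if $g\le\epsilon/8$, and wrong if $g>\epsilon/2$. If it is not wrong, then $\pi$ is $\epsilon$-optimal and $|v-V^\star(r)|\le\epsilon/2$.
\end{itemize}

\begin{definition}\label{def:auditor}
An \textbf{$(m,n)$-auditor} receives a list of at most $m$ claims, plays $n$ episodes, and accepts or rejects. If every claim on the list is accurate, it accepts with probability at least $0.9$. If some claim is wrong, it accepts with probability at most $0.1$.
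\end{definition}

\begin{definition}
A \textbf{$(k,W,\delta)$-solver} receives one task, plays $k$ episodes, and returns a claim about that task which is accurate with probability at least $1-\delta$. Once the task and the solver's random seed are fixed, it has at most $W$ possible outputs.
\end{definition}

The last condition always holds with $W=S^{kH}$. For evaluation, Monte Carlo estimation followed by rounding is a solver with $W=O(1/\epsilon)$.

\paragraph{Reward-free exploration.}
We are given a family $\cZ$ of $M$ possible tasks. The agent explores once, and must then answer every task in $\cZ$ with no wrong claim and no more interaction. We seek bounds polylogarithmic in $M$. Thus $\cZ$ may contain every reward with a description of polynomial length. The guarantee is simultaneous, so tasks may later be chosen from $\cZ$ adaptively.

\section{Main Results}\label{sec:main}

Our main theorem says that an auditor that is sufficiently cheaper than the length of its list is all that exploration requires, beyond the ability to solve one task.

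\begin{theorem}\label{thm:main}
Suppose that a family of $M$ tasks has an $(m,n)$-auditor with $m\ge200\,nH\log A$, and a $(k,W,\frac1{10m})$-solver. Let
\[
R=\lceil\log_2(2M/p)\rceil,\qquad L=\lceil8\log(20RMW/p)\rceil .
\]
There is an algorithm that plays at most $R\,(mk+Ln)$ episodes and, with probability at least $1-p$, answers all $M$ tasks with no wrong claim.
\end{theorem}

The algorithm uses the auditor and the solver as black boxes, and needs no other knowledge of $\cP$. An auditor for long lists also handles short ones, so we may always take $m=\lceil200\,nH\log A\rceil$. Below we write
\[
\ell=\log(2M/p),\qquad \iota=\log(nHA).
\]

Fix a class and a family of $M$ policy--reward pairs. Let $\Eval(\epsilon)$ be the number of episodes needed to estimate all $M$ values within $\epsilon$, with probability $0.9$. Let $\Audit(\epsilon)$ be the number needed to audit arbitrary lists of evaluation claims about them.

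\begin{corollary}\label{cor:eval}
Given an $(m,n)$-auditor for evaluation claims with $m\ge200\,nH\log A$, all $M$ values can be estimated within $\epsilon$, with probability $1-p$, from $O\big(n\ell\,(H\iota^2/\epsilon^2+\ell)\big)$ episodes. In particular, for every class and every family with $M\ge2$,
\[
\Audit(\epsilon)\le\Eval(\epsilon/4),\qquad
\Eval(\epsilon)\le\tO\Big(\frac{H\log^2M}{\epsilon^2}\cdot\Audit(\epsilon)\Big).
\]
\end{corollary}

An evaluator for $m$ pairs is an auditor for $m$ claims, so sublinear bounds improve themselves. For instance, if any $m$ pairs from the family can be evaluated with $O(m^{0.99})$ episodes, then the cost of all $M$ pairs grows at most like $\log^2M$.

We next connect auditing to ordinary reinforcement learning. A \emph{menu learner} of size $K$ and accuracy $\epsilon$ receives up to $K$ known rewards $r^1,r^2,\dots$. It returns one index $j$ and one deterministic Markov policy $\pi$ such that, with probability at least $0.95$,
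\[
V(\pi;r^j)\ge\max_{j'}V^\star(r^{j'})-\epsilon .
\]
This is learning with a single known reward, in the MDP where the agent first writes $j$ into a register that does not affect the dynamics.

\begin{theorem}\label{thm:menu}
There is an absolute constant $C$ such that the following holds for every class of MDPs. Suppose there is a menu learner of size $\lceil CnH\log A\rceil$ and accuracy $\epsilon/(24H)$ that uses $n\ge H^2/\epsilon^2$ episodes. Then for any $M$ rewards,
\[
O\Big(n\ell\,\big(nH(\iota^3+\log S)+\ell\big)\Big)
\]
episodes suffice to answer all $M$ planning tasks with no wrong claim, with probability at least $1-p$. In particular, this gives an $\epsilon$-optimal policy for each reward.
\end{theorem}

Conversely, answering the planning tasks on a menu and picking the largest $v$ gives a menu learner of accuracy $\epsilon$. So a class admits reward-free exploration for all lists, at polynomial cost in $H$, $1/\epsilon$ and $\log(SAM)$, if and only if it admits menu learning at such a cost. For deterministic dynamics, a menu of size one is enough, and the overhead is linear.

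\begin{theorem}\label{thm:det}
Consider any class of deterministic MDPs with a fixed initial state. Suppose that for every known reward, $n$ episodes suffice to find a deterministic $\frac1{2H}$-optimal policy with probability $0.95$. Then $O\big(nH^3\log^2(SA/p)\big)$ episodes suffice to identify every reachable transition exactly, with probability at least $1-p$. In particular, this gives an optimal policy for every reward.
\end{theorem}

\paragraph{Algorithm overview.}
Initially all tasks are \emph{open}. We repeat the following steps $R$ times, stopping early if no open task remains.
\begin{enumerate}
\item Draw $m$ open tasks at random and solve each one.
\item Run the auditor $L$ times on random sublists of the resulting claims, and record what happens.
\item Score the candidate answers of every open task against these recordings.
\item Close each task that has an answer with a high score.
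\end{enumerate}
Only the first two steps interact with the environment. We describe them in Section~\ref{sec:explore} and the last two in Section~\ref{sec:plan}. Section~\ref{sec:auditors} builds auditors from learning algorithms. Omitted proofs are in Appendix~\ref{app:main}.

\subsection{Exploration Phase}\label{sec:explore}

Fix claims $Y_1,\dots,Y_m$. Let $i\in[m]$, and let $y$ be a claim or the blank symbol $\bot$. The randomized procedure $\mathcal B_{i,y}$ forms a list as follows. Position $i$ holds $y$. Each other position $j$ independently holds $Y_j$ or $\bot$, with equal probability. The procedure then deletes the blanks and runs the auditor.

Its \emph{transcript} $t$ consists of the states and actions of the $n$ episodes, and the verdict. The list is not part of the transcript. We write $\Q_{i,y}$ for the law of the transcript in the true environment.

\begin{algorithm}[h]
\caption{Audit-Explore}\label{alg:explore}
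\begin{algorithmic}[1]
\STATE \textbf{Input:} a distribution $\nu$ over tasks, integers $m,L$.
\FOR{$j=1,\dots,m$}
\STATE draw a task from $\nu$ and run the solver on it, with a fresh seed, to get a claim $Y_j$.
\ENDFOR
\FOR{$l=1,\dots,L$}
\STATE draw $i_l$ uniformly from $[m]$, run $\mathcal B_{i_l,\bot}$, and record its transcript $t_l$.
\ENDFOR
\STATE \textbf{Return:} $Y_1,\dots,Y_m$ and $(i_l,t_l)_{l\le L}$.
\end{algorithmic}
\end{algorithm}

Let $\Delta_i(y)=\mathrm{TV}(\Q_{i,y},\Q_{i,\bot})$ measure how much the audit changes when $y$ is inserted at position $i$. The next lemma shows that a typical entry has little effect. Its bound counts only the actions, and does not involve $S$.

\begin{lemma}\label{lem:stable}
For every environment and all claims $Y_1,\dots,Y_m$, we have $\sum_{i=1}^m\Delta_i(Y_i)^2\le4nH\log A$.
\end{lemma}

\subsection{Planning Phase}\label{sec:plan}

Suppose we show $\mathcal B_{i,y}$ the states of a transcript $t$, one after another. Let $\alpha_i(y,t)$ be the probability, over its own randomness, that it responds with the actions and the verdict of $t$. This number can be computed without the environment. Let $\beta_P(t)$ be the product of the probabilities that $P$ gives to the states of $t$, each given the preceding part of its episode. Then
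\begin{equation}\label{eq:factor}
\Q_{i,y}(t)=\alpha_i(y,t)\,\beta_P(t).
\end{equation}
The unknown factor $\beta_P$ does not depend on $y$. We can therefore compute the \emph{score}
\begin{equation}\label{eq:score}
\widehat\sigma(y)=\frac1L\sum_{l=1}^L\one\{t_l\text{ accepts}\}\cdot\min\Big\{1,\ \frac{\alpha_{i_l}(y,t_l)}{\alpha_{i_l}(\bot,t_l)}\Big\}.
\end{equation}
The denominators are positive almost surely.

\begin{algorithm}[h]
\caption{Audit-Plan}\label{alg:plan}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the output of Algorithm~\ref{alg:explore}, a task $z$.
\STATE draw a fresh seed, and list the at most $W$ claims that the solver can output on $z$ with this seed.
\STATE \textbf{Return:} any listed claim $y$ with $\widehat\sigma(y)\ge0.35$; if there is none, abstain.
\end{algorithmic}
\end{algorithm}

Let $\sigma(y)$ be the expectation of $\widehat\sigma(y)$ given $Y_1,\dots,Y_m$. The next lemma is the core of the reduction.

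\begin{lemma}\label{lem:score}
If $y$ is wrong, then $\sigma(y)\le0.1$. If $Y_1,\dots,Y_m$ are all accurate, then every claim $y$ satisfies $\sigma(y)\ge0.9-\frac1m\sum_i\Delta_i(y)$.
\end{lemma}

\begin{proof}
By \eqref{eq:factor} and \eqref{eq:score},
\[
\sigma(y)=\frac1m\sum_{i=1}^m\ \sum_{t\text{ accepts}}\min\{\Q_{i,\bot}(t),\ \Q_{i,y}(t)\}.
\]
The inner sum is at most $\Q_{i,y}(\text{accept})$. Every list used by $\mathcal B_{i,y}$ contains $y$, so this is at most $0.1$ when $y$ is wrong. The inner sum is also at least $\Q_{i,\bot}(\text{accept})-\Delta_i(y)$, and $\Q_{i,\bot}(\text{accept})\ge0.9$ when all the $Y_j$ are accurate.
\end{proof}

Combining the two lemmas gives the guarantee for one round.

\begin{theorem}\label{thm:round}
Run Algorithms~\ref{alg:explore} and~\ref{alg:plan} with an $(m,n)$-auditor, a $(k,W,\delta)$-solver and any distribution $\nu$.
\begin{enumerate}
\item For every fixed task $z$, the planner returns a wrong claim with probability at most $We^{-L/8}$.
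\item For an independent task $z\sim\nu$, it abstains with probability at most $m\delta+45\,nH\log A/m+e^{-L/8}$.
\end{enumerate}
\end{theorem}

This is also a generalization bound for zero-shot transfer. It needs only sample access to $\nu$, and it involves no complexity measure of the family of tasks.

\begin{proof}
Given $Y_1,\dots,Y_m$, the score of a fixed claim is an average of $L$ independent variables in $[0,1]$. By Hoeffding's inequality, a deviation of $1/4$ in a given direction has probability at most $e^{-L/8}$. The planner's seed is independent of the data. So part~1 follows from Lemma~\ref{lem:score} and a union bound over the listed claims.

For part~2, imagine running the solver on $z$, with the planner's seed and fresh episodes, and call its output $Y$. This claim is on the planner's list. It is independent of the output of Algorithm~\ref{alg:explore}, and $Y,Y_1,\dots,Y_m$ are i.i.d. The function $\Delta_i(\cdot)$ depends only on $(Y_j)_{j\ne i}$, so $\Delta_i(Y)$ and $\Delta_i(Y_i)$ have the same law. By the inequalities of Jensen and Markov, and Lemma~\ref{lem:stable},
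\[
\Pr\Big[\frac1m\sum_i\Delta_i(Y)>0.3\Big]\le\frac1{0.09\,m}\,\E\sum_i\Delta_i(Y_i)^2\le\frac{45\,nH\log A}{m}.
\]
Some $Y_j$ fails to be accurate with probability at most $m\delta$. Outside these two events, Lemma~\ref{lem:score} gives $\sigma(Y)\ge0.6$. Then $\widehat\sigma(Y)\ge0.35$ except with probability $e^{-L/8}$, in which case the planner does not abstain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In each round, let $\nu$ be uniform on the open tasks. Run Algorithm~\ref{alg:explore} once, run Algorithm~\ref{alg:plan} on every open task, and close the tasks on which it returns a claim. A round uses $mk+Ln$ episodes.

Condition on the earlier rounds. By part~2 of Theorem~\ref{thm:round}, the expected fraction of open tasks that stay open is at most $0.1+0.225+0.05<1/2$. So some task is open after $R$ rounds with probability at most $M2^{-R}\le p/2$. By part~1, a wrong claim is ever returned with probability at most $RMWe^{-L/8}\le p/20$.
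\end{proof}

\subsection{Auditors from Learning Algorithms}\label{sec:auditors}

A learning algorithm can audit a list if we pay it for exposing a wrong claim. For a planning claim $(r,\pi,v)$, consider the signed rewards
\begin{equation}\label{eq:bets}
f_h^+(s,a)=r_h(s,a)-v,\qquad f_h^-(s,a)=v-r_h(s,a)-H\cdot\one\{a\ne\pi_h(s)\}.
\end{equation}
The first pays off if some policy earns more than $v$. The second pays off if $\pi$ earns less than $v$. We put both on the menu for every claim.

\begin{proposition}\label{prop:menu}
An $n$-episode menu learner of size $2m$ and accuracy $\epsilon/(24H)$ yields an $(m,\ n+O(H^2/\epsilon^2))$-auditor for planning claims. It also yields such an auditor for evaluation claims about deterministic Markov policies, with $\epsilon/2$ in place of $\epsilon$ in the definition of these claims.
\end{proposition}

With deterministic dynamics, one reward can test all claimed transitions at a given step. We use a random shaping potential~\cite{ng}, which cancels along every correctly claimed transition. Here a \emph{path task} is a sequence $a_1,\dots,a_{H-1}$, and its answer is a sequence $s_2,\dots,s_H$. The claim is accurate if these are the states that the actions lead to, and wrong otherwise.

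\begin{proposition}\label{prop:det}
Under the hypothesis of Theorem~\ref{thm:det}, path claims have an $(m,20Hn)$-auditor for every $m$.
\end{proposition}

When $\cP$ is finite, the list of rewards can be removed, which gives a uniform guarantee of the kind proved in~\cite{jin}.

\begin{corollary}\label{cor:all}
Under the hypothesis of Theorem~\ref{thm:menu}, suppose $\cP$ is finite and set $M=|\cP|^2$. With $O\big(n\ell(H\iota^2/\epsilon^2+\ell)\big)$ episodes one can find a model in $\cP$ that, with probability $1-p$, predicts $V(\pi;r)$ within $\epsilon$ for all rewards and all deterministic Markov policies.
\end{corollary}

\section{Lower Bounds}\label{sec:lb}

We show that the exponent in Theorem~\ref{thm:menu} is optimal, and that several features of our hypotheses are needed. This section describes the constructions, and Appendix~\ref{app:lb} gives the proofs.

\subsection{The Square Is Necessary}

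\begin{theorem}\label{thm:square}
For every power of two $d\ge2$, there is a class of MDPs with $H=3$, $A=d$ and $S=O(d^5)$ such that:
\begin{enumerate}
\item for all $K$ and all $\epsilon\ge3/\sqrt d$, there is a menu learner of size $K$ and accuracy $\epsilon$ that uses $O(d\log(dK))$ episodes;
\item there are $d$ rewards such that finding $\frac1{30}$-optimal policies for all of them, with probability $1/2$, takes at least $d^2$ episodes.
\end{enumerate}
\end{theorem}

For large $d$, this class meets the hypothesis of Theorem~\ref{thm:menu} with $\epsilon=1/30$ and $n=O(d\log d)$. Yet $M=d$ tasks need $\Omega(n^2/\log^2n)$ episodes.

In the construction, the agent chooses one of $d$ doors. It then sees a random position of a codeword hidden behind that door, and guesses the bit at that position. Guessing well requires learning the codeword, which takes about $d$ episodes per door. The \emph{value} of a door is much easier to find. It is essentially known in advance unless the reward correlates with the hidden codeword, and a given reward correlates with only a few codewords. So a menu learner can compare all the doors cheaply and then learn just one codeword.

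\subsection{Weaker Hypotheses Do Not Suffice}

Theorem~\ref{thm:det} does not extend to stochastic dynamics.

\begin{theorem}\label{thm:exp}
For every power of two $q\ge2$, there is a class of fewer than $2q$ MDPs, with $H=2$, $A=q$ and $S=q+1$, such that:
\begin{enumerate}
\item for every known reward and every $\epsilon$, an $\epsilon$-optimal policy can be found with probability $0.95$ from $O(\epsilon^{-2}\log(2/\epsilon))$ episodes;
\item there are $q-1$ rewards such that finding $\frac1{10}$-optimal policies for all of them, with probability $2/3$, takes at least $(q-1)/3$ episodes.
\end{enumerate}
\end{theorem}

The second bound is exponential in $\log(SAM|\cP|)$. In the construction, one unknown action biases a parity of the next state, and each action has its own parity. Any one reward is sensitive to only a few parities.

Finally, the factor $\log A$ in Corollary~\ref{cor:eval} cannot be removed, and the auditor must handle \emph{partial} lists. Checking a complete table of predictions can be exponentially easier than learning it.

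\begin{proposition}\label{prop:features}
Let $H=2$ and $\epsilon=1/5$, and let $d\ge2$ be a power of two.
\begin{enumerate}
\item There is an evaluation problem with $A=3^d$, $M=d$, $\Audit(\epsilon)=1$ and $\Eval(\epsilon)\ge d$.
\item There is one with $A=M=d^4$ and $\Eval(\epsilon)\ge d$, in which any list that contains a claim for every task can be audited with $9$ episodes.
\end{enumerate}
\end{proposition}

\section{Conclusion}

We have shown that the ability to check many predictions at once is equivalent to the ability to explore for many tasks at once, in every class of environments. The proof needs no model class, value class or coverage condition. It determines the optimal exponent in two reductions to reinforcement learning with known rewards: two for menu learning in general MDPs, and one for single-reward learning in deterministic MDPs.

Two directions seem most important. The first is computational. Our planner enumerates candidate answers and sums over the auditor's randomness. For which auditors can the scores be approximated and maximized efficiently? The second concerns the range between Theorems~\ref{thm:det} and~\ref{thm:exp}. If every state--action pair has a bounded number of successors, what is the optimal relation between the cost of one reward and the cost of all rewards?

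\appendix

\section{Proofs for Main Results}\label{app:main}

\subsection{Exploration Phase}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Let $\xi$ be uniform on $\{0,1\}^m$, and let $T$ be the transcript of the auditor on the list $(Y_j:\xi_j=1)$. Given $\xi_i=1$ the law of $T$ is $\Q_{i,Y_i}$, and given $\xi_i=0$ it is $\Q_{i,\bot}$. Each of these is at total variation distance $\Delta_i(Y_i)/2$ from their average, which is the law of $T$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
I(\xi_i;T)\ge\tfrac12\,\Delta_i(Y_i)^2 .
\end{equation}

Let $\mathbb U$ be the law of the transcript of an agent that chooses its actions and its verdict uniformly at random. Then $\mathbb U(t)\ge\beta_P(t)/(2A^{nH})$. Factorizing as in \eqref{eq:factor} gives $\Pr[T=t\mid\xi]\le\beta_P(t)$. Hence
\[
I(\xi;T)\le\E_\xi\,\mathrm{KL}\big(\mathrm{Law}(T\mid\xi)\,\|\,\mathbb U\big)\le\log(2A^{nH})\le2nH\log A .
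\]
The bits $\xi_i$ are independent, so $\sum_iI(\xi_i;T)\le I(\xi;T)$. Summing \eqref{eq:pinsker} over $i$ completes the proof.
\end{proof}

\subsection{Evaluation}

\begin{proof}[Proof of Corollary~\ref{cor:eval}]
Take $m=\lceil200\,nH\log A\rceil$, so that $\log m=O(\iota)$. The solver plays $\pi$ for $k=O(\log m/\epsilon^2)$ episodes. By Hoeffding's inequality, the average return is within $\epsilon/8$ of $V(\pi;r)$ with probability $1-\frac1{10m}$. Rounding it down to a multiple of $\epsilon/8$ then gives an accurate claim, and $W\le8/\epsilon+1$. In Theorem~\ref{thm:main} we have $R=O(\ell)$, $mk=O(nH\iota^2/\epsilon^2)$ and $L=O(\ell+\log(1/\epsilon))$. This gives the upper bounds.

For the converse, estimate all values within $\epsilon/4$, and accept exactly when every claimed value is within $\epsilon/2$ of its estimate. When the estimates succeed, accurate claims pass and wrong claims fail.
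\end{proof}

\subsection{Menu Learners}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
Extend the notation $V$ to signed rewards, and consider \eqref{eq:bets}. Clearly $V^\star(f^+)=V^\star(r)-v$. We claim that $V^\star(f^-)=v-V(\pi;r)$. The policy $\pi$ attains this value. Couple any other policy $\pi'$ with $\pi$ until it first deviates, and let $\rho$ be the probability that it does. Then $|V(\pi';r)-V(\pi;r)|\le\rho$, while the penalty lowers the value of $\pi'$ by at least $\rho$. This proves the claim. So $\max\{V^\star(f^+),V^\star(f^-)\}$ equals the quantity $g$ from Section~\ref{sec:prelim}.

The auditor accepts the empty list. Otherwise it puts $f^+$ and $f^-$ on the menu for every claim, rescaled by $x\mapsto(x+H+1)/(H+2)$ so that they lie in $[0,1]$. Since $H+2\le3H$, the learner has accuracy $\epsilon/8$ on the original scale. It returns a signed reward $f$ and a policy $\widehat\pi$. With $O(H^2/\epsilon^2)$ more episodes, the auditor estimates $V(\widehat\pi;f)$ within $\epsilon/8$, with probability $0.95$. It rejects if the estimate exceeds $\epsilon/4$.

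If all claims are accurate, then $V(\widehat\pi;f)\le\epsilon/8$, and the auditor accepts with probability at least $0.95$. If some claim is wrong, then $V(\widehat\pi;f)>3\epsilon/8$ with probability at least $0.95$, and it rejects with probability at least $0.9$.

For evaluation claims, subtract the same penalty from $f^+$ as well. The larger of the two optimal values is then $|V(\pi;r)-v|$, and the rest of the argument is unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:menu}]
Since $n\ge H^2/\epsilon^2$, the auditor of Proposition~\ref{prop:menu} uses $n'=O(n)$ episodes. Put $m=\lceil200\,n'H\log A\rceil$, and choose $C$ so that the menu size is at least $2m$.

The solver runs the learner $J=\lceil\log_{20}(20m)\rceil$ times on the menu $\{r\}$. With probability $1-\frac1{20m}$, one of the resulting policies is $\epsilon/24$-optimal. The solver estimates all $J$ values within $\epsilon/64$, with probability $1-\frac1{20m}$, using $O(\log m/\epsilon^2)$ episodes for each. It returns the policy $\pi$ with the largest estimate, and that estimate rounded down to a multiple $v$ of $\epsilon/64$. On these two events,
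\[
V^\star(r)-v\le\frac\epsilon{24}+\frac\epsilon{32}\le\frac\epsilon8,\qquad v-V(\pi;r)\le\frac\epsilon{64},
\]
so the claim is accurate. The solver uses $k=O(n\iota^2)$ episodes.

For a fixed seed, each run's policy is determined by the $nH$ states that the run observes. Hence $W\le JS^{nH}(64/\epsilon+1)$, and $L=O(nH\log S+\iota+\ell)$. Theorem~\ref{thm:main} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We use the minimum-distance method~\cite{yatracos}. For each pair of models, choose a deterministic Markov policy and a reward that maximize the absolute difference between their values. By Proposition~\ref{prop:menu} and Corollary~\ref{cor:eval}, we can estimate these at most $|\cP|^2$ values within $\epsilon/2$. Return any $\widehat P\in\cP$ whose values are within $\epsilon/2$ of all the estimates. The true model $P$ is one candidate. The values of $P$ and $\widehat P$ differ by at most $\epsilon$ on the pair chosen for them, and therefore on every pair.
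\end{proof}

\subsection{Deterministic MDPs}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
If two claims give different successors to the same triple $(h,s,a)$, the auditor rejects. This cannot happen when all claims are accurate. Otherwise the list defines a partial map $\widehat T_h(s,a)$ of claimed successors.

For each $h<H$, the auditor makes ten independent trials. A trial draws a uniformly random function $\phi:\cS\to\{0,1\}$ and sets
\[
r_h(s,a)=\begin{cases}1-\phi(\widehat T_h(s,a))&\text{if $\widehat T_h(s,a)$ is defined,}\\0&\text{otherwise,}\end{cases}
\qquad r_{h+1}(s,a)=\phi(s),
\]
with zero reward at the other steps. It runs the learner and plays the resulting policy once. The auditor rejects if the rewards in that episode sum to $2$, and accepts if this happens in no trial. It uses at most $10H(n+1)\le20Hn$ episodes.

If all claims are accurate, the rewards of every episode sum to at most $1$, and the auditor accepts. Now suppose some claim is wrong, and let $(h,s,a)$ be its first incorrect transition. Then $s$ is reachable at step $h$, and the true successor $s'$ differs from $\widehat T_h(s,a)$. In a trial for this $h$, with probability $1/4$ we have $\phi(s')=1$ and $\phi(\widehat T_h(s,a))=0$, and then $V^\star(r)=2/H$. Deterministic policies have values in $\{0,1/H,2/H\}$, so any $\frac1{2H}$-optimal one has value $2/H$. The auditor therefore accepts with probability at most $(1-0.95/4)^{10}<0.1$.
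\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
There are $M\le A^H$ path tasks, and their answers determine every reachable transition. Playing the action sequence once is a $(1,S^H,0)$-solver. Apply Theorem~\ref{thm:main} with the auditor of Proposition~\ref{prop:det}. We have $m=O(nH^2\log A)$ and $R,L=O(H\log(SA/p))$. Hence $R(m+20HnL)=O(nH^3\log^2(SA/p))$.
\end{proof}

\section{Proofs of Lower Bounds}\label{app:lb}

\subsection{Preliminaries}

We use the standard concatenation of a Reed--Solomon code with the Hadamard code. Let $d\ge2$ be a power of two, and identify the field $\F=\F_{d^2}$ with a vector space over $\F_2$. Let $\Theta$ be the set of polynomials over $\F$ of degree less than $d$, so that $|\Theta|=d^{2d}$. For $\theta\in\Theta$ and $x=(x_1,x_2)\in\F^2$, put
\[
u_\theta(x)=(-1)^{\langle\theta(x_1),\,x_2\rangle}.
\]
For uniform $x$ and $\theta\ne\theta'$,
\begin{equation}\label{eq:code}
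\E[u_\theta u_{\theta'}]=\Pr[\theta(x_1)=\theta'(x_1)]\in[0,1/d],
\qquad\text{so}\qquad\Pr[u_\theta\ne u_{\theta'}]\ge1/4 .
\end{equation}
The following is a form of the Johnson bound.

\begin{lemma}\label{lem:list}
If $f:\F^2\to[-1,1]$ and $\gamma\ge\sqrt{2/d}$, then at most $d$ polynomials satisfy $|\E[fu_\theta]|\ge\gamma$.
\end{lemma}

\begin{proof}
Suppose there are $N\ge1$ of them. Let $G$ be the sum of their codewords, each multiplied by the sign of $\E[fu_\theta]$. By Cauchy--Schwarz and \eqref{eq:code},
\[
N^2\gamma^2\le(\E[fG])^2\le\E[G^2]\le N+N^2/d .
\]
Since $\gamma^2\ge2/d$, this gives $N\le d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}

An environment is a tuple $(\theta_1,\dots,\theta_d)\in\Theta^d$. From the initial state, action $a\in[d]$ leads to the state $(a,x)$, with $x$ uniform in $\F^2$. There the agent chooses a guess $g\in\{\pm1\}$. It moves to the state \textsf{win} if $g=u_{\theta_a}(x)$, and to \textsf{lose} otherwise. The third step has a single action. An episode through door $a$ thus reveals one pair $(x,u_{\theta_a}(x))$.

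\paragraph{The menu learner.}
For a reward $r^j$ on the menu, the best return from state $(a,x)$ is a known function of $x$ and the sign $u_{\theta_a}(x)$. So the best value of a policy that uses door $a$ has the form
\[
c_{j,a}+\E[f_{j,a}\,u_{\theta_a}],
\]
where the number $c_{j,a}$ and the function $f_{j,a}:\F^2\to[-1,1]$ are known. Let $\Lambda_a$ be the set of $\theta$ with $|\E[f_{j,a}u_\theta]|\ge\epsilon/2$ for some $j$. By Lemma~\ref{lem:list}, $|\Lambda_a|\le Kd$.

The learner plays each door $O(\log(dK))$ times, and discards the members of $\Lambda_a$ that contradict an observation at door $a$. By \eqref{eq:code} and a union bound, with probability $0.975$ it discards every member other than $\theta_a$, for all $a$. If a member survives, then $\theta_a$ is known. If none survives, then $\theta_a\notin\Lambda_a$, and each $c_{j,a}$ is within $\epsilon/2$ of the best value through door $a$. In both cases all these values are known within $\epsilon/2$.

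The learner picks the pair $(j,a)$ with the largest estimate, which is within $\epsilon$ of the best pair. It plays door $a$ another $O(\log|\Theta|)=O(d\log d)$ times. By \eqref{eq:code}, this identifies $\theta_a$ with probability $0.975$. It returns $j$ and the best policy through door $a$.

\paragraph{The lower bound.}
Reward $r^a$ pays $1$ for choosing door $a$ and $1$ in the state \textsf{win}, so $V^\star(r^a)=2/3$. A $\frac1{30}$-optimal policy, even a randomized one, chooses door $a$ with probability at least $0.9$ and loses with probability at most $0.1$. Given that it chooses door $a$, its guess differs from $u_{\theta_a}(x)$ with probability at most $1/9$. By \eqref{eq:code}, this can hold for only one value of $\theta_a$. So a tuple of $d$ policies is correct in at most one environment.

Draw the environment uniformly. Fix the explorer's seed and the positions $x$ of its $N$ episodes, which are independent of the environment. Its output is then a function of $N$ win/lose bits, so it succeeds with probability at most $2^N/|\Theta|^d$. Success probability $1/2$ requires $N\ge2d^2\log_2d-1\ge d^2$. \qed

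\subsection{Proof of Theorem~\ref{thm:exp}}

Let $X=\F_2^{\log_2q}$ and $\chi_j(x)=(-1)^{\langle j,x\rangle}$. The first actions and the second states are both indexed by $X$, and the second step has a single action. An environment is a pair $(j,b)$ with $j\in X\setminus\{0\}$ and $b\in\{\pm1\}$. Action $j$ leads to a uniform point of $\{x:\chi_j(x)=b\}$. Every other action leads to a uniform point of $X$.

\paragraph{One reward.}
Let $\widehat r_2(a)=\E[r_2\chi_a]$, for $x$ uniform in $X$. Action $a$ has value
\[
\tfrac12\big(r_1(a)+\E[r_2]+\one\{a=j\}\,b\,\widehat r_2(a)\big).
\]
By Parseval's identity, at most $1/\epsilon^2$ nonzero actions have $|\widehat r_2(a)|\ge\epsilon$. Play each of them $O(\log(2/\epsilon))$ times. With probability $0.95$, the observed signs $\chi_a(s_2)$ are all equal only if $a=j$, in which case they equal $b$. Every value is then known within $\epsilon/2$, and the action with the largest estimate is $\epsilon$-optimal.

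\paragraph{Many rewards.}
For $j\ne0$, let $r^j$ pay $(1+\chi_j(s_2))/2$ at the second step and nothing at the first. In environment $(j,b)$, action $j$ has value $(1+b)/4$ under $r^j$, and every other action has value $1/4$. A $\frac1{10}$-optimal policy plays $j$ with probability at least $0.6$ if $b=1$, and at most $0.4$ if $b=-1$. It therefore determines $b$.

Draw $(j,b)$ uniformly. Couple the explorer with a run in which every action leads to a uniform state. The two runs agree until action $j$ is played. The second run is independent of $(j,b)$, so within $N$ episodes it plays $j$ with some probability $\rho\le N/(q-1)$. Given that it does not, its policy for $r^j$ indicates the correct $b$ with probability at most $1/2$. The success probability is thus at most $(1+\rho)/2$. For this to reach $2/3$, we need $N\ge(q-1)/3$. \qed

\subsection{Proof of Proposition~\ref{prop:features}}

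In both examples, the first action leads deterministically to \textsf{yes} or \textsf{no}, and the only reward is $1$ in the state \textsf{yes}. Each task plays a fixed first action. Its value is $0$ or $1/2$, so an estimate within $1/5$ determines the outcome. An episode reveals one bit. Hence, if the tasks distinguish $2^d$ or more environments, an algorithm with fewer than $d$ episodes succeeds with probability at most $1/2$ in a uniformly random one, and $\Eval(\epsilon)\ge d$.

For part~1, the environment is a string $x\in\{0,1\}^d$. The actions are patterns in $\{0,1,*\}^d$, and the outcome is \textsf{yes} if $x$ matches the pattern. Task $i$ plays the pattern with $1$ in position $i$ and $*$ elsewhere. A claim about task $i$ is accurate for at most one value of $x_i$. So the strings for which a whole list is accurate form either the empty set or the matches of one pattern. The auditor rejects in the first case. In the second, it plays that pattern and accepts on \textsf{yes}.

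For part~2, the environment is $\theta\in\Theta$. Action $x\in\F^2$ leads to \textsf{yes} if $u_\theta(x)=1$, and there is one task for each action. A list with a claim for every task is accurate in at most one environment $\theta'$. The auditor rejects if there is none. Otherwise it plays $9$ uniformly random actions and accepts if all outcomes agree with $\theta'$. If some claim is wrong, then $\theta\ne\theta'$, and by \eqref{eq:code} it accepts with probability at most $(3/4)^9<0.1$. \qed

\end{document}
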